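# Constrained Low-rank Matrix Estimation on a Single Instance: Arbitrary Priors, Sublinear Rank and Polylogarithmic Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesieur, Krzakala and Zdeborová predicted that the free energy of Bayes-optimal low-rank matrix estimation is the maximum of a Bethe (TAP) functional. Their prediction concerns the leading order, a fixed rank, and priors with independent rows. We remove each of these restrictions in the symmetric Gaussian model. We prove the formula, with an explicit error, for an arbitrary prior on $N\times r$ matrices of operator norm $O(\sqrt N)$ and for every rank $r=o(N)$. This range of ranks is optimal. In the same generality, a slightly penalized maximizer approximates the posterior mean, on average over the noise level. For bounded independent rows and fixed rank, the error is $O(\log^2N)$ away from critical points, including in the hard phase and at first order transitions. At leading order and fixed rank, the formula extends to general output channels.

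## I. Introduction

### A. Problem setting

A matrix $X\in\mathbb R^{N\times r}$, $1\le r\le N$, is drawn from a prior $P$, and we observe
$$Y=\sqrt{\lambda/N}\,XX^\top+W. \tag{1}$$
Here $W$ is a GOE matrix: it is symmetric, with independent centered Gaussian entries of variance 1 above the diagonal and 2 on it. In the notation of Lesieur, Krzakala and Zdeborová [1], $\lambda=1/\Delta$ and the Fisher score matrix is $\sqrt\lambda\,Y$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm. The posterior has normalization
$$Z=\int\exp\Big(\tfrac12\sqrt{\lambda/N}\,\langle Y,xx^\top\rangle-\frac{\lambda}{4N}\|xx^\top\|^2\Big)P(dx), \tag{2}$$
and $\log Z$ is the free energy. Note that $Z$ is the density of the law of $Y$ with respect to the pure noise law $\mathbb P_0$, under which $Y=W$.

We consider two classes of priors.

- **Arbitrary priors.** Both $P$ and $r$ may depend on $N$. We only require
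$$\|x\|_{\rm op}^2\le\kappa N\quad\text{on the support of }P. \tag{3}$$
This covers every prior with bounded rows, such as a Markov random field, a generative network with bounded output, or the uniform law on a codebook. It also covers i.i.d. centered sub-Gaussian entries at any rank, conditioned on an event of probability at least $1-e^{-N}$.
- **Separable priors.** Here $P=P_X^{\otimes N}$, where $P_X$ is supported in $\{|x|^2\le\kappa\}\subset\mathbb R^r$, and $r,\lambda,P_X$ are fixed. This is the setting of [1], with bounded support.

### B. Preliminaries on the Bethe free energy

For a probability measure $\mu$ on the support of $P$, put
$$m=\mathbb E_\mu x,\quad M=\frac{\mathbb E_\mu x^\top x}{N},\quad Q=\frac{m^\top m}N,\quad \Sigma=M-Q,\quad D(\mu)={\rm KL}(\mu\|P).$$
The Bethe free energy is
$$\Phi(\mu)=\tfrac12\sqrt{\lambda/N}\,\langle Y,mm^\top\rangle-D(\mu)-\frac{\lambda N}4\big(\|M\|^2-\|\Sigma\|^2\big),\qquad \Phi^*=\max_\mu\Phi(\mu). \tag{4}$$
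The maximum exists by weak compactness and upper semicontinuity. Since $D$ is convex, a maximizer still maximizes (4) after the other terms are linearized around it. By the Gibbs variational principle it therefore satisfies
$$\mu(dx)\propto e^{\langle B,x\rangle-\frac12{\rm Tr}(xAx^\top)}P(dx),\qquad A=\lambda Q,\qquad B=\sqrt{\lambda/N}\,Ym-\lambda m\Sigma. \tag{5}$$

For a separable prior, (5) is the fixed point equation of the Low-RAMP algorithm, and (4) is the self-averaged Bethe free energy of [1]. (The last term there is printed with ${\rm Tr}[\sigma_i\sigma_j]$. We read it as ${\rm Tr}[\hat x_i\hat x_i^\top\sigma_j]$, the form that yields Low-RAMP.)

### C. State evolution and critical points

Let the prior be separable. For $A\succeq0$, consider the row channel $y=A^{1/2}x_0+g$, with $x_0\sim P_X$ and $g\sim\mathcal N(0,I_r)$. Set
$$\psi(A)=\mathbb E\log\int e^{y^\top A^{1/2}x-x^\top Ax/2}P_X(dx),\qquad \phi_{\rm RS}(Q)=\psi(\lambda Q)-\frac\lambda4\|Q\|^2 .$$
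The replica formula states that
$$N^{-1}\log Z\to\phi:=\max_{Q\succeq0}\phi_{\rm RS}(Q)\quad\text{in probability}. \tag{6}$$
Convergence of the mean is proved in [3]. The variance of $\log Z$ is $O(N)$ by the Gaussian Poincaré and Efron–Stein inequalities.

Let $\sigma$ be the posterior covariance of $x_0$ in the row channel with $A=\lambda Q$. The linearized state evolution is the operator
$$\mathcal T_Q(\Gamma)=\lambda\,\mathbb E[\sigma\Gamma\sigma]$$
on symmetric matrices, and $\|\mathcal T_Q\|$ denotes its operator norm.

We call the model **non-critical** if $\|\mathcal T_Q\|<1$ at every global maximizer of $\phi_{\rm RS}$. Several maximizers, metastable fixed points and continuous symmetries of the prior are all allowed. Appendix C shows that the condition holds for almost every $\Delta$ at which each maximizer is zero or invertible. In particular, it holds for almost every $\Delta$ when $r=1$.

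### D. Main results and related work

The central prediction of [1] is that, for separable priors, $\log Z$ equals $\Phi^*$ at leading order, that both are given by (6), and that the fixed point of largest Bethe free energy is Bayes-optimal.

The averaged formula (6) was proved in [2,3], and its bipartite version in [4]. Versions are known for $r=o(N^{1/20})$ [5] and, in scalar form, for $r=o(\sqrt{\log N})$ [6]. Dependent priors are treated in [7,8], provided the associated denoising free energy converges.

Less is known about the single-instance functional (4).

- For $\pm1$ spins at rank one, Fan, Mei and Montanari [9] proved that its global optimum is Bayes-optimal for large $\lambda$. A Bayes-optimal local optimum exists for all $\lambda>1$ [10,11].
- At rank one, Belius [12] bounded $\log Z$ from above by a TAP maximum plus $o(N)$, for any spin measure on the sphere.
- Leading-order TAP formulas and large deviations for spin glasses appear in [13–15].
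- Accuracy below the scale of the fluctuations was obtained by Liu and Yu [16] for linear regression with a spherical prior. In the undetectable phase at rank one, $\log Z$ itself is of order one [17].

To our knowledge, no two-sided formula has been published for arbitrary priors or growing rank, nor a polylogarithmic error in the informative phase for general separable priors.

Throughout, $\lambda\in[\lambda_0,\lambda_1]\subset(0,\infty)$ and
$$n=Nr,\qquad \varepsilon=(r/N)^{1/3}\log(eN/r).$$
Constants $C,c>0$ depend only on $\kappa,\lambda_0,\lambda_1$. In Theorems 3 and 4 they may also depend on the other fixed parameters of the model.

- **Arbitrary priors and sublinear rank** (Sections II and III).

  **Theorem 1.** *Under (3), for every $t\ge0$, with probability at least $1-3e^{-t}-2e^{-N}$,*
  $$-C(\varepsilon Nr+t)\le\Phi^*-\log Z\le Cr^2\log(eN/r)+t .$$
  *Thus $\log Z=\Phi^*+o(Nr)$ in probability whenever $r=o(N)$, uniformly over priors. This conclusion fails, for suitable priors, if $r/N\not\to0$.*

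- **Bayes-optimal estimation** (Section IV A). Let $\|\cdot\|_N^2=\|\cdot\|^2/(N^2r)$ and ${\rm MMSE}(\lambda)=\mathbb E\|XX^\top-\mathbb E[XX^\top|Y]\|_N^2$.

  **Theorem 2.** *Assume (3) and $v:=\varepsilon^{1/3}\le\lambda_0/2$. Let $\hat\mu(Y)$ maximize $\Phi(\mu)-v^2N\|Q\|^2$, and let $\hat m$ be its mean. Then*
  $$\mathbb E\big\|\hat m\hat m^\top-\mathbb E[XX^\top|Y]\big\|_N^2\le2\big[{\rm MMSE}(\lambda-v)-{\rm MMSE}(\lambda+v)\big]+Cv .$$
  *The integral of the left side over $[\lambda_0,\lambda_1]$ is at most $Cv$.*

- **Polylogarithmic accuracy** (Section V).

  **Theorem 3.** *For a separable prior, $|\Phi^*-\log Z|\le C\sqrt{N\log N}$ with probability tending to one. If the model is non-critical, then with probability tending to one*
  $$-C\log^2N\le\Phi^*-\log Z\le C\log N .$$

  In the informative phase, $\log Z$ fluctuates on the scale $\sqrt N$ from one instance to another. The Bethe free energy thus follows these fluctuations, which the replica formula does not see.

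- **Channel universality** (Section IV B). Suppose that the $Y_{ij}$, $i<j$, are drawn independently from the densities $e^{g(y,w_{ij})}$, where $w_{ij}=X_i^\top X_j/\sqrt N$. Let $Z_{\rm out}$ be the likelihood ratio against $w=0$.

  Assume that the score $S(y)=\partial_wg(y,0)$ exists almost surely, and that $|g(y,w)-g(y,0)|\le|w|\,b(y)$ for small $|w|$. Assume also that, at $w=0$, $b$ has a finite exponential moment and $\lambda=\mathbb ES^2>0$.

  **Theorem 4.** *Fix $r$ and the channel, and let $P$ be any prior whose rows satisfy $|x_i|^2\le\kappa$. Define $\Phi^*$ by (4), with $\sqrt\lambda\,Y$ replaced by the symmetric score matrix with zero diagonal. Then $\log Z_{\rm out}=\Phi^*+o(N)$ in probability.*

Several ideas are borrowed. Our comparison lemma is a weighted form of Mourtada's inequality for the Wills functional [18], and we use it in the manner of Guerra's bound [19]. The change of measure in Section II B is the no-hypercompression inequality of universal coding [20]. The conditional first moment on an adaptive cover is due to Belius [12], and is related to Bolthausen's argument [21]. We center the cells at entropy projections instead. This makes the cover small enough for $r=o(N)$, and lets us prove geometric convergence of the centers in the non-critical case.

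## II. Upper bound on the Bethe free energy

Rescaling $x$ by $\lambda^{1/4}$ sets $\lambda=1$ and only changes $\kappa$. We do so in every proof in which $\lambda$ is not displayed. Put
$$\mathcal H(m)=\frac{\langle W,mm^\top\rangle}{2\sqrt N},\qquad\text{so that}\qquad \mathbb E\,\mathcal H(m)\mathcal H(m')=\frac{\|m^\top m'\|^2}{2N}.$$
The event $\Omega=\{\|W\|_{\rm op}\le4\sqrt N\}$ has probability at least $1-2e^{-N}$. On it, $|\mathcal H(m)|\le2\|m\|^2$.

### A. Comparison with a denoising problem

**Lemma 1.** *Let $\xi,\xi'$ be centered Gaussian vectors with $\mathbb E(\xi_a-\xi_b)^2\le\mathbb E(\xi'_a-\xi'_b)^2$ for all $a,b$. For any real numbers $h_a$,*
$$\mathbb E\exp\max_a\big(\xi_a-\tfrac12\mathbb E\xi_a^2+h_a\big)\le\mathbb E\exp\max_a\big(\xi'_a-\tfrac12\mathbb E\xi_a'^2+h_a\big).$$

The proof is in Appendix A.

Let $G$ be an $N\times r$ standard Gaussian matrix with rows $g_i$. For $T\in\mathbb R^{r\times r}$ define
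$$\mathcal Z_T=\int e^{\langle G,xT\rangle-\|xT\|^2/2}P(dx),$$
and let $\pi_T$ be the corresponding Gibbs measure.

**Lemma 2.** *For $y>0$ and any set $\mathcal M$ of measures with finite $D$,*
$$\mathbb E_0\exp\Big(y\sup_{\mathcal M}\Phi\Big)\le\mathbb E\exp\sup_{\mu\in\mathcal M}\Big\{y\log\mathcal Z_T-y\,{\rm KL}(\mu\|\pi_T)-\frac{y(y-1)N}4\|Q\|^2\Big\}, \tag{7}$$
*where $T=Q(\mu)^{1/2}$. Moreover,*
$$\mathbb E_0e^{\Phi^*}\le\big[e(1+\kappa^2N/r)\big]^{r^2/2}. \tag{8}$$

*Proof.* Let $\mathcal G(m)=\langle G,mQ^{1/2}\rangle$. The variances of $\mathcal H(m)$ and $\mathcal G(m)$ are $N\|Q\|^2/2$ and $N\|Q\|^2$. With $R=m^\top m'/N$, expanding the squares gives
$$\mathbb E(\mathcal G(m)-\mathcal G(m'))^2-\mathbb E(\mathcal H(m)-\mathcal H(m'))^2=\frac N2\|Q-Q'\|^2+N\|R-Q^{1/2}Q'^{1/2}\|^2\ge0. \tag{9}$$
Under $\mathbb P_0$,
$$\Phi=\mathcal H(m)+\frac N4\|Q\|^2-\frac N2\langle Q,M\rangle-D.$$
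On the other side,
$$\mathcal G(m)-\frac N2\langle Q,M\rangle-D=\log\mathcal Z_T-{\rm KL}(\mu\|\pi_T).$$
Lemma 1 applied to $y\mathcal H$ and $y\mathcal G$ gives (7) for finite $\mathcal M$. Both functionals are continuous in the finite-dimensional vector $(m,M,D)$, so the general case follows by monotone convergence.

For (8), take $y=1$, drop the relative entropy, and move the supremum over $\|T\|^2\le\kappa r$ inside the integral defining $\mathcal Z_T$. For $\beta>0$, a Gaussian integral in each column of $G$ gives
$$\mathbb E\exp\sup_{T\in\mathbb R^{r\times r}}\Big(\langle G,xT\rangle-\tfrac12\|xT\|^2-\tfrac\beta2\|T\|^2\Big)=\det(I+x^\top x/\beta)^{r/2}.$$
Hence $\mathbb E_0e^{\Phi^*}\le e^{\beta\kappa r/2}(1+\kappa N/\beta)^{r^2/2}$. Choose $\beta=r/\kappa$. ∎

### B. From pure noise to planted disorder

Suppose that $\mathbb E_0e^{U(Y)}\le e^\ell$, and let $Y$ have any density $Z'$ with respect to $\mathbb P_0$. Then $\mathbb E\,e^{U-\log Z'}\le e^\ell$. The Markov and Jensen inequalities give
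$$\mathbb P(U>\log Z'+\ell+t)\le e^{-t},\qquad \mathbb EU\le\mathbb E\log Z'+\ell. \tag{10}$$
With $U=\Phi^*$, $Z'=Z$ and (8), this proves the upper bound in Theorem 1. The data in (10) need not come from the model used to define $\Phi$, a fact we use in Section IV A.

## III. Lower bound on the Bethe free energy

### A. An adaptive cover

Condition on $X$. Fix a depth $K\ge1$, a precision $\eta\in(0,1]$ and a number $\delta\in[0,1]$. Set
$$J(\mu)=D(\mu)+\delta\|m\|^2,\qquad \eta'=\eta\sqrt{n/(K+1)}.$$
Let $\mathcal N$ be an $\eta'$-net of the ball of radius $\sqrt{\kappa n}$ in $\mathbb R^{2r\times r}$. Let $\mathcal N'$ be an $\eta\sqrt r$-net of the ball of radius $\kappa\sqrt r$ in $\mathbb R^{r\times r}$.

A *node* of depth $k\le K$ is a word $(a',a_0,\dots,a_k)\in\mathcal N'\times\mathcal N^{k+1}$. By the volume bound for nets, we may assume that there are at most $e^L$ nodes, where
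$$L=CKr^2\log(2K/\eta).$$

For a given node, we define the following objects for $j=0,\dots,k$ in turn.

1. Let $V_j\subset\mathbb R^N$ be spanned by the columns of $X,m^0,\dots,m^{j-1}$. Put $E_j=V_j+WV_j$, with $E_{-1}=\{0\}$. The columns of $O_j\in\mathbb R^{N\times2r}$ are a Gram–Schmidt basis of $E_j\cap E_{j-1}^\perp$, padded with zeros.
2. Let $\mathcal M_j$ be the closed convex set of measures satisfying $\|M-a'\|\le\eta\sqrt r$ and $\|O_i^\top m-a_i\|\le\eta'$ for all $i\le j$. The *cell* $\mathcal C_j$ is the set of points whose point mass lies in $\mathcal M_j$.
3. If $P(\mathcal C_j)=0$, discard the node. Otherwise $P(\cdot|\mathcal C_j)\in\mathcal M_j$ by convexity. Let $\mu^j$ be the unique minimizer of $J$ on $\mathcal M_j$, and $m^j$ its mean.

The cells along a node are nested, and the surviving cells of depth $K$ cover $P$-almost every point. Any two members of $\mathcal M_k$ satisfy
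$$\|\Pi_{E_k}(m-m')\|\le2\eta\sqrt n,\qquad\|M-M'\|\le2\eta\sqrt r, \tag{11}$$
where $\Pi_E$ is the orthogonal projection on $E$. We write $e^k=m^k-m^{k-1}$.

Fix a node, let $\Pi=\Pi_{V_k}$, and let $\mathcal F_k$ be generated by $W\Pi_{V_0},\dots,W\Pi_{V_k}$. Then $\mathcal C_k$, $\mu^k$ and $V_{k+1}$ are $\mathcal F_k$-measurable. For a deterministic projection $\Pi$, the matrices $W\Pi$ and $\Pi^\perp W\Pi^\perp$ are independent. Induction on $k$ therefore gives, on an enlarged probability space,
$$\Pi^\perp W\Pi^\perp=\Pi^\perp W'\Pi^\perp,\qquad W'\text{ a GOE matrix independent of }\mathcal F_k. \tag{12}$$

### B. The free energy of a cell

Draw $x$ from the posterior, independently of $X$ given $Y$. Let $a$ be the first surviving node of depth $K$ whose cell contains $x$.

**Lemma 3.** *With probability at least $1-2e^{-t}-2e^{-N}$, the event $\Omega$ holds and, along $a$,*
$$\Phi(\mu^k)\ge\log Z-C\|e^k\|^2-C(\delta+\eta)n-2L-2t\qquad(1\le k\le K), \tag{13}$$
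$$J(\mu^K)\le C(n+L+t). \tag{14}$$

*Proof.* Let $Z(\mathcal C)$ be the integral (2) restricted to $\mathcal C$. Its exponent is
$$\mathcal H(x)+\frac{\|X^\top x\|^2}{2N}-\frac{\|x^\top x\|^2}{4N}.$$
For a fixed node of depth $k\ge1$, (12) gives
$$\mathbb E[Z(\mathcal C_k)|\mathcal F_k]=\int_{\mathcal C_k}e^{U(x,\,x^\top x/N)}P(dx),$$
where
$$U(m,M)=\mathcal H(m)-\mathcal H(\Pi^\perp m)+\frac{\|X^\top m\|^2}{2N}-\frac N4\|M\|^2+\frac N4\Big\|M-\frac{m^\top\Pi m}N\Big\|^2 .$$

We make three estimates on $\Omega$.

First, the symmetric matrix $W-\Pi^\perp W\Pi^\perp$ has range in $E_k$, so $U$ depends on $m$ only through $\Pi_{E_k}m$. By (3), $U$ is $C\sqrt n$-Lipschitz in this variable and $CN\sqrt r$-Lipschitz in $M$. By (11), on $\mathcal C_k$ it is within $C\eta n$ of its value $U(m^k,M^k)$ at $\mu^k$.

Second, the minimality of $\mu^k$ gives
$$-\log P(\mathcal C_k)=D(P(\cdot|\mathcal C_k))\ge D(\mu^k)-\delta\kappa n.$$

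Third, at $\mu=\mu^k$ we have
$$U-D-\Phi=-\mathcal H(\Pi^\perp m)+\frac N4\Big(\Big\|\Sigma+\frac{m^\top\Pi^\perp m}N\Big\|^2-\|\Sigma\|^2\Big)\le C\|\Pi^\perp m\|^2\le C\|e^k\|^2 .$$
The last inequality holds because $\Pi^\perp m^{k-1}=0$.

Together these estimates show that, on $\Omega$,
$$\log\mathbb E[Z(\mathcal C_k)|\mathcal F_k]\le\Phi(\mu^k)+C\|e^k\|^2+C(\delta+\eta)n.$$
By Markov's inequality and a union bound, $Z(\mathcal C_k)\le e^{L+t}\,\mathbb E[Z(\mathcal C_k)|\mathcal F_k]$ at all nodes, except with probability $e^{-t}$. Also, $x$ falls in a cell of posterior mass less than $e^{-L-t}$ with probability at most $e^{-t}$. This proves (13).

Finally, on $\Omega$ we have $\log Z\ge-Cn$, $\Phi\le Cn-D$ and $\|e^K\|^2\le Cn$. So (13) at $k=K$ implies (14). ∎

### C. Proof of the lower bound in Theorem 1

The segment from $\mu^{k-1}$ to $\mu^k$ lies in $\mathcal M_{k-1}$. Hence, for $0<s<1$,
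$$J(\mu^{k-1})\le(1-s)J(\mu^{k-1})+sJ(\mu^k)-\delta s(1-s)\|e^k\|^2 .$$
Letting $s\to0$ gives $\delta\|e^k\|^2\le J(\mu^k)-J(\mu^{k-1})$.

Take $\delta=\eta=(r/N)^{1/3}$ and $K=\lceil\delta^{-2}\rceil$, so that $L\le C\varepsilon n\le Cn$. Let $k$ minimize $\|e^k\|$ along $a$. Summing the last inequality and applying Lemma 3, we obtain
$$\|e^k\|^2\le C\delta(n+t),\qquad\Phi(\mu^k)\ge\log Z-C(\varepsilon n+t). \tag{15}$$
This is the lower bound. ∎

### D. Failure at extensive rank

Let $P$ be uniform on the $\pm1$ matrices satisfying (3). For a large absolute constant $\kappa$, these are at least half of all sign matrices, so $D(\mu)\ge\|m\|^2/2-\log2$. On $\Omega$, for small $\lambda$,
$$\Phi(\mu)\le\big(2\sqrt\lambda+\lambda\kappa/2-1/2\big)\|m\|^2+\log2\le\log2.$$

Now apply (10) to $U=\frac r2\sqrt{\lambda/N}\,{\rm Tr}\,Y-\lambda r^2/4$, for which $\mathbb E_0e^U=1$. Since ${\rm Tr}\,XX^\top=Nr$, we get $\log Z\ge\lambda r^2/4-O_{\mathbb P}(r)$. The gap $\log Z-\Phi^*$ is therefore of order $Nr$ along any subsequence on which $r/N$ stays bounded below. This completes the proof of Theorem 1. ∎

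## IV. General results about low-rank matrix estimation

### A. Bayes-optimal estimation: proof of Theorem 2

Let $f(\lambda)=\mathbb E\log Z$ and
$$\rho(\lambda)=\mathbb E\|\mathbb E[XX^\top|Y]\|_N^2=\mathbb E\|XX^\top\|_N^2-{\rm MMSE}(\lambda).$$
The function $\rho$ is nondecreasing and at most $\kappa^2$. By the I-MMSE relation [22], the mutual information in (1) has derivative $\frac n4{\rm MMSE}(\lambda)$, for any prior. Equivalently, $f'=n\rho/4$.

Put $\hat\Theta=\hat m\hat m^\top$ and $\Theta'=m^km^{k\top}$, with $k$ as in Section III C. Take $t=\delta n$ in (15). The exceptional event has probability at most $4e^{-N^{2/3}}$. Both $\log Z$ and the penalized maximum are always bounded in absolute value by $Cn(1+\|W\|_{\rm op}/\sqrt N)$. Testing the penalized functional at $\mu^k$ therefore gives
$$\mathbb E\Phi(\hat\mu)-v^2n\,\mathbb E\|\hat\Theta\|_N^2\ge f(\lambda)-v^2n\,\mathbb E\|\Theta'\|_N^2-C\varepsilon n. \tag{16}$$

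**The norm of the estimator.** Write
$$(x-m^k)^\top m^k=(x-m^k)^\top m^{k-1}+(x-m^k)^\top e^k.$$
The columns of $m^{k-1}$ lie in $E_k$. By (3), (11) and (15), this matrix has norm at most $C\sqrt{N\delta n}$ outside the exceptional event. Since $\langle xx^\top,\Theta'\rangle=\|x^\top m^k\|^2$, it follows that
$$\mathbb E\|xx^\top-\Theta'\|_N^2\le\mathbb E\|XX^\top\|_N^2-\mathbb E\|\Theta'\|_N^2+C\sqrt\delta. \tag{17}$$

We next show that the left side cannot be much smaller than the MMSE. Let $Y''$ be a fresh observation (1) of $x$, with strength $v$. The pair $(x,Y)$ has the law of $(X,Y)$, so
$$I(x;Y''|Y)\ge\frac{nv}4\,{\rm MMSE}(\lambda+v).$$
Conditioning also on $X$ does not change this information. Conditioning further on $a$ changes it by at most $H(a)\le L$. Since $\Theta'$ is a function of $(Y,X,a)$, the I-MMSE relation gives
$$I(x;Y''|Y,X,a)\le\frac{nv}4\,\mathbb E\|xx^\top-\Theta'\|_N^2.$$
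Combining these facts with (17), $L\le Cv^3n$ and $\delta\le v^3$, we get $\mathbb E\|\Theta'\|_N^2\le\rho(\lambda+v)+Cv$.

By (8) and (10), $\mathbb E\Phi(\hat\mu)\le f(\lambda)+C\varepsilon n$. Hence (16) gives
$$\mathbb E\|\hat\Theta\|_N^2\le\rho(\lambda+v)+Cv. \tag{18}$$

**The overlap with the signal.** Let $Y'=\sqrt{(\lambda-v)/N}\,XX^\top+W$, with the same $X$ and $W$. Evaluate (4) on $Y'$, keeping the parameter $\lambda$ in the functional. Then
$$\Phi(\hat\mu;Y)-\Phi(\hat\mu;Y')=n\big(v/4+O(v^2)\big)\langle XX^\top,\hat\Theta\rangle_N .$$
By (16), $\mathbb E\Phi(\hat\mu;Y)\ge f(\lambda)-Cv^2n$. By (8) and (10), $\mathbb E\Phi(\hat\mu;Y')\le f(\lambda-v)+C\varepsilon n$. Since $f(\lambda)-f(\lambda-v)\ge nv\rho(\lambda-v)/4$, we conclude that
$$\mathbb E\langle XX^\top,\hat\Theta\rangle_N\ge\rho(\lambda-v)-Cv. \tag{19}$$

The error in Theorem 2 equals $\mathbb E\|\hat\Theta\|_N^2-2\,\mathbb E\langle XX^\top,\hat\Theta\rangle_N+\rho(\lambda)$. The first claim follows from (18), (19) and the monotonicity of $\rho$. The second follows by integration, because $\rho$ is bounded. ∎

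### B. Channel universality: proof of Theorem 4

We use Lindeberg's method, as in [23]. Let $\ell_w=g(y,w)-g(y,0)$, and let $\mathsf E_u$ denote expectation at channel input $u$. By dominated convergence, as $w\to0$,
$$\ell_w=wS+o(w),\qquad e^{\ell_w}=1+\ell_w+\ell_w^2/2+O(|w|^3)$$
in every $L^p(\mathsf E_0)$ with $p<\infty$. The identity $\mathsf E_0e^{\ell_w}=1$ then gives $\mathsf E_0S=0$ and $\mathsf E_0\ell_w=-\lambda w^2/2+o(w^2)$. Consequently, uniformly for $u,w,w'=O(N^{-1/2})$,
$$\begin{aligned}\mathsf E_u\ell_w&=\lambda(uw-w^2/2)+o(1/N),&\qquad \mathsf E_u\ell_w\ell_{w'}&=\lambda ww'+o(1/N),\\ \mathsf E_uS&=\lambda u+o(N^{-1/2}),& \mathsf E_uS^2&=\lambda+o(1).\end{aligned} \tag{20}$$

Consider $F=\log\int\exp\big(\sum_{i<j}\xi_{ij}(x)\big)\nu(dx)$, where the random functions $\xi_{ij}$ are independent and $\mathbb E\|\xi_{ij}\|_\infty^3=O(N^{-3/2})$. The Efron–Stein inequality gives ${\rm Var}\,F=O(N)$. Inserting a single term $\xi$ changes $F$ by
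$$\mathbb E_\pi\xi+\tfrac12{\rm Var}_\pi\xi+O(\|\xi\|_\infty^3),$$
where $\pi$ is the Gibbs measure of the other terms, which is independent of $\xi$. So $\mathbb EF$ changes by $o(N)$ if the terms are replaced, one at a time, by others whose means and covariances agree uniformly up to $o(1/N)$.

Given $X$, the quantity $\log Z_{\rm out}$ has this form. For $\Phi^*$, partition the possible means $m$ into $e^{C_\omega N}$ sets of diameter $\omega\sqrt N$, and evaluate the data term at one point of each set. The error is at most $C\omega\sqrt N\|S\|_{\rm op}$. The entries of $S$ are independent, with bounded fourth moments and means $O(N^{-1/2})$, so $\mathbb E\|S\|_{\rm op}=O(\sqrt N)$ by [24]. Replacing the finite maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ costs at most $C_\omega N/\beta$ and produces a quantity of the form $F/\beta$.

Let $N\to\infty$, then $\beta\to\infty$, then $\omega\to0$. By (20), each of $\log Z_{\rm out}$ and $\Phi^*$ is within $o_{\mathbb P}(N)$ of its conditional mean given $X$ in the Gaussian model. The diagonal of (1) contributes only $O(\sqrt N)$. Theorem 1 concludes the proof. ∎

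## V. Separable priors: beyond the leading order

For a product measure $\mu$ with row covariances $\sigma_i$, let $\mathcal T_\mu(\Gamma)=N^{-1}\sum_i\sigma_i\Gamma\sigma_i$. For product measures $\mu$ and $\nu$, Pinsker's inequality applied to each row gives
$$\|m_\nu-m_\mu\|^2\le2\kappa\,{\rm KL}(\nu\|\mu),\qquad\|\mathcal T_\nu-\mathcal T_\mu\|^2\le C\,{\rm KL}(\nu\|\mu)/N. \tag{21}$$

### A. Stability of near-maximizers

**Lemma 4.** *In a non-critical model there are $\tau,c>0$ such that, with probability tending to one, every product measure with $\Phi(\mu)\ge\log Z-cN$ satisfies $\|\mathcal T_\mu\|\le1-\tau$.*

*Proof.* By compactness, choose $\tau>0$ so that $\|\mathcal T_Q\|\le1-3\tau$ whenever $\phi_{\rm RS}(Q)\ge\phi-\tau$.

We apply (7) to two sets of product measures, with $y\in[1,2]$. In each case we replace $T$ by the nearest point of a $1/N$-net of the values that occur. The net has at most $N^C$ points. The exponent changes by at most $\zeta=CN^{-1}\sum_i(1+|g_i|)$.

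First let $\mathcal M$ be defined by $\phi_{\rm RS}(Q)<\phi-\tau$, and take $y=1+\alpha$. The quantity $\mathcal Z_T$ is a product of i.i.d. factors of mean one, each with logarithm $O(1+|g_i|)$. Expanding in $\alpha$ gives
$$\mathbb E\big[e^\zeta\mathcal Z_T^{1+\alpha}\big]\le C\exp\big(N\alpha\psi(T^2)+CN\alpha^2\big).$$
The right side of (7) is thus at most $N^Ce^{N\alpha(\phi-\tau+C\alpha)}$. For small fixed $\alpha$, (10) and (6) show that, with probability tending to one,
$$(1+\alpha)\sup_{\mathcal M}\Phi\le\log Z+N\alpha(\phi-\tau/2)\le(1+\alpha)\log Z-N\alpha\tau/4 .$$

Next let $\mathcal M$ be defined by $\phi_{\rm RS}(Q)\ge\phi-\tau$ and $\|\mathcal T_\mu\|>1-\tau$, and take $y=1$. Fix a net point $T$. If $\|\mathcal T_{\pi_T}\|\le1-2\tau$, then ${\rm KL}(\mu\|\pi_T)\ge cN$ on $\mathcal M$, by (21).

Under the law with density $\mathcal Z_T$, the rows $g_i$ are i.i.d. outputs of the row channel with $A=T^2$. By Hoeffding's inequality, the event $\|\mathcal T_{\pi_T}\|>1-2\tau$ has probability at most $Ce^{-cN}$ under this law. Also, $e^\zeta$ has a bounded second moment under it. Hence the right side of (7) is at most $N^Ce^{-cN}$, and (10) gives $\sup_{\mathcal M}\Phi\le\log Z-cN/2$ with probability tending to one. ∎

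### B. Local concavity

The next lemma is proved in Appendix B. Gaussian comparison was used for local convexity of TAP functionals in [10,11]. Here the center is independent of the noise, which simplifies the argument.

**Lemma 5.** *For $\tau>0$ there are $c,C,\omega_0>0$ with the following property. Let $\mu$ be a deterministic product measure with $\|\mathcal T_\mu\|\le1-\tau$. With probability at least $1-Ce^{-cN}$, the event $\Omega$ holds and*
$$\mathcal H(d)-\tfrac12\langle\Sigma_\mu,d^\top d\rangle\le{\rm KL}(\nu\|\mu)-c\|d\|^2+C$$
*for all product measures $\nu$ such that $d=m_\nu-m_\mu$ satisfies $\|d\|^2\le\omega_0N$.*

### C. Proof of Theorem 3

The upper bound $\Phi^*\le\log Z+C\log N$ is contained in Theorem 1.

For the lower bound, use the cover with $\delta=0$, $\eta=1/N$, $t=\log N$ and $K\le\sqrt N$. Then $L\asymp K\log N$. Each $\mu^k$ is a product measure, because taking the product of its row marginals preserves $m$ and $M$ and does not increase $D$.

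We use Csiszár's inequality [25]: if $\mu$ minimizes $D$ on a convex set containing $\nu$, then $D(\nu)\ge D(\mu)+{\rm KL}(\nu\|\mu)$. Along the node $a$, put $s_k=D(\mu^k)-D(\mu^{k-1})$. By (21) and (14),
$$\|e^k\|^2\le2\kappa s_k,\qquad\sum_{k=1}^Ks_k\le C_1N .$$
Thus, with probability tending to one,
$$\log Z-C(s_k+L)\le\Phi(\mu^k)\le\log Z+CL\qquad(1\le k\le K). \tag{22}$$
Taking $K=\lceil\sqrt{N/\log N}\rceil$ and the smallest $s_k$ proves the first claim.

Now assume that the model is non-critical. Let $K$ consist of $\lceil C_1/\omega\rceil$ consecutive blocks of length $\lceil K_0\log N\rceil$. We choose $\omega$ small first, and $K_0$ large at the end. Some block $I$ has $\sum_{k\in I}s_k\le\omega N$. By (22) and Lemma 4, $\|\mathcal T_{\mu^k}\|\le1-\tau$ for all $k\in I$.

At every node satisfying this stability condition, apply Lemma 5 conditionally on $\mathcal F_k$, with the matrix $W'$ of (12). There are only $e^{O(\log^2N)}$ nodes. With probability tending to one, the conclusion therefore holds at all of them.

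Take $k<l$ in $I$, and put
$$d=m^l-m^k,\qquad s=D(\mu^l)-D(\mu^k).$$
Then $\|d\|^2/(2\kappa)\le{\rm KL}(\mu^l\|\mu^k)\le s\le\omega N$. By (11), $\|\Pi_{E_k}d\|=O(N^{-1/2})$ and $\|M^l-M^k\|=O(1/N)$.

The columns of $X$, $m^{k-1}$ and $Wm^{k-1}$ lie in $E_k$. So, from $\mu^k$ to $\mu^l$, the terms $\|X^\top m\|^2/(2N)$ and $N\|M\|^2/4$ of $\Phi$ change by $O(1)$. For the other terms we have
$$\mathcal H(m^l)-\mathcal H(m^k)\le\mathcal H'(d)+4\|e^k\|\|d\|+O(1),$$
$$N(\Sigma^l-\Sigma^k)=-d^\top d+O\big(\|e^k\|\|d\|+1\big),$$
where $\mathcal H'$ is built from $W'$. Therefore
$$\Phi(\mu^l)-\Phi(\mu^k)\le\mathcal H'(d)-\tfrac12\langle\Sigma^k,d^\top d\rangle-s+C\|e^k\|\|d\|+C\omega\|d\|^2+C. \tag{23}$$

By (22), the left side is at least $-C(s_l+L)$. By Lemma 5, for small $\omega$ the right side is at most $-\frac c2\|d\|^2+C\|e^k\|\|d\|+C$. Hence
$$\|d\|^2\le C(s_k+s_l+L).$$
Returning to (23) with $\mathcal H'(d)\le2\|d\|^2$ gives the same bound for $s$.

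Write $s[k,l]=s_k+\dots+s_l$. We have shown that $s[k,l]\le C_2(s_k+s_l+L)$, with $C_2>1$ independent of $K_0$. Equivalently,
$$s[k+1,l-1]\le(1-1/C_2)\,s[k,l]+L .$$
Start at the two ends of $I$ and iterate until one or two indices remain. For $K_0$ large, this gives an index with $s_k\le1+C_2L$. By (22),
$$\Phi^*\ge\log Z-CL\ge\log Z-C\log^2N.\qquad∎$$

## VI. Discussion and perspective

Theorems 1 and 2 use no replica formula, no state evolution and no independence in the prior. The constraints enter the maximizer only through the Gaussian denoising problem (5). For separable priors, the Low-RAMP fixed point of largest Bethe free energy gives the evidence of the observed instance up to a quasi-polynomial factor, away from critical points. We do not claim that this fixed point can be found efficiently in the hard phase.

Several questions are left open.

- For arbitrary priors, the worst-case error lies between the orders $r^2$ and $\varepsilon Nr$. We do not know the true order.
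- At critical points of separable models we obtain only $O(\sqrt{N\log N})$.
- Non-Gaussian channels are treated only at leading order and fixed rank.
- We have not treated the bipartite model. For $r\ge2$, its analogue of (9) contains a term of indefinite sign.

## Appendix A. Proof of the comparison lemma

Take $\xi$ and $\xi'$ independent, and let $\xi^s=\sqrt s\,\xi+\sqrt{1-s}\,\xi'$. For $\beta>1$ put
$$z_a=\xi^s_a-\tfrac12\mathbb E(\xi_a^s)^2+h_a,\qquad F=\Big(\sum_ae^{\beta z_a}\Big)^{1/\beta},\qquad p_a=\frac{e^{\beta z_a}}{F^\beta} .$$
Then $\partial_aF=Fp_a$ and $\partial_a\partial_bF=F\big(\beta p_a1_{a=b}+(1-\beta)p_ap_b\big)$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb EF=\frac{\beta-1}4\sum_{a,b}\mathbb E[Fp_ap_b]\Big(\mathbb E(\xi_a-\xi_b)^2-\mathbb E(\xi'_a-\xi'_b)^2\Big)\le0 .$$
Compare $s=1$ with $s=0$ and let $\beta\to\infty$. ∎

## Appendix B. Proof of local concavity

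Let $\Gamma$ solve $\Gamma-\mathcal T_\mu(\Gamma)=I_r$, so that $\|\Gamma\|\le\sqrt r/\tau$.

**One row.** For $u\in\mathbb R^r$, let $\mu_i^u$ be the tilt of $\mu_i$ by $e^{u\cdot x}$, and write its mean as $m_i+z_u$. Since the support is bounded, $|z_u|\le\kappa|u|$ and $z_u=\sigma_iu+O(|u|^2)$. If $\nu_i$ has mean $m_i+z$, then
$$\begin{aligned}u\cdot z-{\rm KL}(\nu_i\|\mu_i)&=\log\mathbb E_{\mu_i}e^{u\cdot(x-m_i)}-{\rm KL}(\nu_i\|\mu_i^u)\\&\le\tfrac12u^\top\sigma_iu+C|u|^3-\frac{|z-z_u|^2}{2\kappa}.\end{aligned}$$
Add $\alpha z^\top\Gamma z$, expand it around $z_u$, and maximize over $z-z_u$. For small $\alpha>0$ this gives
$$u\cdot z+\alpha z^\top\Gamma z-{\rm KL}(\nu_i\|\mu_i)\le u^\top\big(\tfrac12\sigma_i+\alpha\sigma_i\Gamma\sigma_i\big)u+C\big(\alpha^2|u|^2+|u|^3\big). \tag{24}$$

**Summing the rows.** Let $T=(d^\top d/N)^{1/2}$ and $h(\nu)={\rm KL}(\nu\|\mu)+\frac12\langle\Sigma_\mu,d^\top d\rangle$. Sum (24) with $u=Tg_i$. The first term on the right becomes a quadratic form in $T$, with expectation $N\langle\frac12\Sigma_\mu+\alpha\mathcal T_\mu(\Gamma),T^2\rangle$. Each of its $O(1)$ coefficients has variance $O(N)$. By the definition of $\Gamma$,
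$$\langle G,dT\rangle-h(\nu)\le-\alpha\|d\|^2+\|T\|^2\xi+C\sum_i\big(\alpha^2\|T\|^2|g_i|^2+\|T\|^3|g_i|^3\big),$$
where $\xi\ge0$ does not depend on $\nu$ and $\mathbb E\xi\le C\sqrt N$.

Consider the shell $R/2<\|d\|^2\le R$, with $R\le\omega_0N$. Since $\|T\|^2=\|d\|^2/N$, the expected supremum of the left side over this shell is at most
$$-\alpha R/2+CR\big(N^{-1/2}+\alpha^2+\sqrt{\omega_0}\big)\le-\alpha R/4.$$
Here we choose $\alpha$ small, then $\omega_0$ small, then $N$ large.

**Comparison.** The Sudakov–Fernique inequality [26] states that, of two Gaussian processes with the same mean function, the one with smaller increment variances has the smaller expected supremum. By (9), therefore, $\mathbb E\sup(\mathcal H(d)-h(\nu))\le-\alpha R/4$ on the shell.

On the shell we have ${\rm Var}\,\mathcal H(d)\le R^2/(2N)$. By Gaussian concentration, the supremum exceeds $-\alpha R/8$ with probability at most $e^{-\alpha^2N/64}$. Take a union bound over the $O(\log N)$ dyadic shells that cover $1<\|d\|^2\le\omega_0N$. For $\|d\|^2\le1$, use $\mathcal H(d)\le2$ on $\Omega$. ∎

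## Appendix C. Critical points are exceptional

In terms of $\Delta=1/\lambda$ and $A=\lambda Q$,
$$\phi(\Delta)=\max_{A\succeq0}\big[\psi(A)-\Delta\|A\|^2/4\big]$$
is a convex function. The function $\psi$ is smooth at invertible $A$, and the Hessian of the bracket is $\frac\Delta2(\mathcal T_Q-{\rm Id})$ [27].

At an invertible maximizer we therefore have $\|\mathcal T_Q\|\le1$. Suppose that equality holds. The operator $\mathcal T_Q$ is self-adjoint and preserves the positive semidefinite cone, so it has an eigenvector $\Gamma\succeq0$ with eigenvalue 1. In particular $\langle A,\Gamma\rangle>0$. Testing $A+u\Gamma$ gives
$$\phi(\Delta-h)\ge\phi(\Delta)-C|u|^3+\frac h4\|A+u\Gamma\|^2 .$$
Take $u=c\,{\rm sign}(h)\sqrt{|h|}$ with $c$ small, and add the inequalities for $h$ and $-h$. For small $h$ this gives
$$\phi(\Delta+h)+\phi(\Delta-h)-2\phi(\Delta)\ge c'|h|^{3/2}.$$
A convex function has a second-order expansion almost everywhere, so this can happen only on a null set of $\Delta$.

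If $0$ is a maximizer, first-order optimality forces the prior to be centered. Then $\|\mathcal T_0\|=\Delta_c/\Delta$, where $\Delta_c=\|\mathbb E x_0x_0^\top\|_{\rm op}^2$. Second-order optimality along the top eigendirection forces $\Delta\ge\Delta_c$. So the zero maximizer is critical only at $\Delta=\Delta_c$. ∎
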